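\documentclass[a4paper]{article}
\usepackage[left=3cm,right=3cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,algorithm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\numberwithin{table}{section}
\numberwithin{algorithm}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Nn}{\mathcal{N}}

\begin{document}

\title{On the optimal convergence rate at the cost of Newton's method\\
for singular and nearly singular equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The two-step modified Newton method of King and Werner uses one residual and one Jacobian per step, as Newton's method does, but evaluates them at different points. We ask how much this freedom is worth when the equation may be singular. The setting is the worst case for deterministic algorithms over all Banach spaces and all equations satisfying Kantorovich's hypotheses, where Newton's method has rate $1/2$. If the second derivative has a prescribed modulus of continuity, the optimal rate at this cost is exactly $3/8$. We also find the optimal rate for every positive integer number of residuals per Jacobian. Under Kantorovich's hypotheses alone, the optimal rate lies strictly between $3/8$ and $1/2$; its value remains open. Thus Newton's method is not optimal at its own cost, and the optimum depends on smoothness. Finally, for smooth finite systems, the King--Werner method started near a singular solution along a $2$-regular null direction converges with exact ratio $0.4301\ldots$

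\textbf{Keywords:} Kantorovich theorem, two-step modified Newton method, singular problems, minimax error, $2$-regularity
\end{abstract}

\section{Introduction}

We study the equation $F(x)=0$, where $F$ is a Fr\'echet differentiable map from the closed unit ball of a real Banach space $X$ into $X$, and
\begin{equation}\label{eq:K}
F'(0)=I,\qquad \|F'(x)-F'(y)\|\le\|x-y\|,\qquad \|F(0)\|\le\tfrac12 .
\end{equation}
These are Kantorovich's hypotheses in normalized form. Indeed, suppose that $f'(x_0)^{-1}f'$ is $L$-Lipschitz on the ball of radius $1/L$ about $x_0$, and that $\beta=\|f'(x_0)^{-1}f(x_0)\|$ satisfies $L\beta\le1/2$. Then $F(x)=Lf'(x_0)^{-1}f(x_0+x/L)$ satisfies \eqref{eq:K}. There is a unique solution $x^*$ in the ball, and
$$
\|F'(x^*)^{-1}\|\le1/\sigma\quad\text{if}\quad \sigma:=\sqrt{1-2\|F(0)\|}>0 .
$$
The problem may be singular when $\sigma=0$, and nearly singular when $\sigma$ is small.

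An example is the Riccati equation of transport theory \cite{LL}. With zero angular shift it reduces to
\begin{equation}\label{eq:H}
u_i=1+\frac c2\,u_i\sum_j\frac{c_j\omega_i}{\omega_i+\omega_j}\,u_j ,\qquad 0<c\le1,
\end{equation}
with positive nodes $\omega_i$ and positive weights $c_i$ of sum one. Take the norm $\sum_ic_i|u_i|$ and the initial point $0$. The classical symmetrization in $i$ and $j$ \cite{Ch} gives $L=c/2$ and $\beta=1$, so $\sigma=\sqrt{1-c}$.

Newton-type methods differ in where they spend their evaluations. Newton's method evaluates $F$ and $F'$ at the same point. Its sharp error bound under \eqref{eq:K} is halved at each step \cite{GT}. Shamanskii's method \cite{Sh} adds further residuals and reuses the Jacobian. The two-step modified Newton method
\begin{equation}\label{eq:KW}
y_k=x_k-F'(z_{k-1})^{-1}F(x_k),\qquad z_k=\tfrac12(x_k+y_k),\qquad x_{k+1}=x_k-F'(z_k)^{-1}F(x_k),
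\end{equation}
with $z_{-1}=x_0$, keeps Newton's evaluation count and separates the two points. It goes back to King \cite{Ki} and Werner \cite{We}, was proposed again in \cite{MW}, and has order $1+\sqrt2$ at regular roots of smooth maps. Potra \cite{Po} proved its convergence for $L\beta\le1/3$.

Liang and Ling \cite{LL} applied \eqref{eq:KW} to the transport equation and found it particularly effective on large, nearly singular problems. At the singular solution they proved a linear bound with a factor slightly above $1/2$. They read their experiments as indicating superlinear convergence for singular problems, and left convergence under $2$-regularity open. Their work raises a more basic question: \emph{what is the best rate that any method can guarantee on singular and nearly singular problems with one residual and one Jacobian per step?}

The local theory of singular roots does not answer this question. It gives the ratio $1/2$ for Newton's method \cite{Re,Gr,IKS} and supplies accelerated schemes \cite{Ke,Ma,DP}, but it assumes a nondegenerate singularity, and its constants depend on the equation. Evaluation lower bounds for second-order optimization \cite{ASS,CGT} count the derivatives at a point as one call. Minimax rates have recently been obtained for scalar monotone concave equations \cite{MM}. We know of no published minimax result for \eqref{eq:K} that counts residuals and Jacobians separately.

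We give such results for deterministic algorithms in exact arithmetic, taking the worst case over equations and Banach spaces. Only evaluations are charged. Put
\begin{equation}\label{eq:q}
q_0=\tfrac12,\qquad q_{j+1}=q_j-\tfrac12q_j^2,\qquad\text{so that}\quad q_1=\tfrac38,\quad q_2=\tfrac{39}{128}.
\end{equation}
If $F''$ has a prescribed modulus of continuity, the optimal rate with $m\ge1$ residuals per Jacobian is exactly $q_m$ (Theorem \ref{th:smooth}). At Newton's cost it is therefore $3/8$. If $F''$ is Lipschitz, the optimal number of steps for accuracy $\varepsilon$ is $\log_{8/3}(1/(\sigma+\varepsilon))$, up to an additive $O((\log\log(1/\varepsilon))^2)$ (Theorem \ref{th:near}).

Under \eqref{eq:K} alone, the optimal rate at Newton's cost is strictly larger than $3/8$ and strictly smaller than $1/2$ (Theorem \ref{th:lip}). The method that beats $1/2$ is a restarted form of \eqref{eq:KW} with other weights. Both proved margins are very small, and we do not determine this rate.

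Lastly, for finite systems with Lipschitz second derivative, \eqref{eq:KW} converges with ratio $0.4301\ldots$ from a small cone around any $2$-regular null direction (Theorem \ref{th:2reg}). This answers the question in \cite{LL} and excludes superlinear convergence from such starting points.

Section \ref{sec:pre} fixes the model and collects elementary estimates. Section \ref{sec:alg} describes the methods, and Section \ref{sec:conv} proves the results. Section \ref{sec:num} compares the rates with reported iteration counts, and Section \ref{sec:end} concludes.

\section{Preliminaries}\label{sec:pre}

Let $\K(X)$ be the set of maps satisfying \eqref{eq:K}. A \emph{modulus} is a nondecreasing function $\omega\ge0$ with $\omega(t)\to0$ as $t\to0$. The subset $\K_\omega(X)$ consists of the twice differentiable maps with $\|F''(x)-F''(y)\|\le\omega(\|x-y\|)$. It contains all quadratic maps in $\K(X)$.

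An \emph{$(n,m)$-algorithm} is given $F(0)$. It makes at most $n$ Jacobian calls $x\mapsto F'(x)$ and at most $mn$ residual calls $x\mapsto F(x)$, and returns a point $\hat x$. The type and the point of each call, and the output, are arbitrary functions of the earlier answers. The algorithm may depend on the space and on the class. A \emph{step} is an allowance of one Jacobian and $m$ residuals, so Newton's cost is $m=1$. For $\mathcal C=\K$ or $\K_\omega$, the minimax error is
$$
E_{n,m}(\mathcal C)=\sup_X\ \inf_{(n,m)\text{-algorithms}}\ \sup_{F\in\mathcal C(X)}\|\hat x-x^*\| .
$$

We use Kantorovich's theorem in the following form; see \cite[Theorem 1]{FS}.

\begin{lemma}\label{lem:K}
Each $F\in\K(X)$ has exactly one zero $x^*$ in the closed unit ball. If $\|F(0)\|\le(1-\tau^2)/2$ with $0\le\tau\le1$, then $\|x^*\|\le1-\tau$.
\end{lemma}

Put $d(x)=1-\|x\|$. We say that $x$ has \emph{level} $s\in(0,1]$ for $F$ if
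$$
d(x)\ge s\quad\text{and}\quad\|F(x)\|\le s^2/2 .
$$
These are the invariant sets used in \cite{FS}. For $0\le\tau\le1$ let $F_\tau=F-\tau^2F(0)$. This map belongs to the same class as $F$, and a call to it costs one call to $F$. Denote its zero by $p(\tau)$. Then $p(1)=0$, $p(0)=x^*$, and $d(p(\tau))\ge\tau$ by Lemma \ref{lem:K}.

\begin{lemma}\label{lem:basic}
Let $F\in\K(X)$, and let $x,y$ lie in the unit ball.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\|F'(x)^{-1}\|\le1/d(x)$ if $d(x)>0$, and $\|F(x)-F(y)\|\ge\frac12(d(x)+d(y))\|x-y\|$.
\item A point of level $s$ is within $s$ of $x^*$.
\item If $0\le\tau\le s\le1$ and $s>0$, then $p(s)$ has level $s$ for $F_\tau$, and $\|p(s)-p(\tau)\|\le s-\tau$.
\item If $\tau>0$ and $\|x-p(\tau)\|\le\eta\tau$ with $\eta\le1/2$, a Newton step for $F_\tau$ from $x$ ends within $\eta^2\tau$ of $p(\tau)$.
\item $\|x-x^*\|\le4\|F(x)\|^{1/2}$.
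\end{enumerate}
\end{lemma}

\begin{proof}
We have $\|I-F'(x)\|\le\|x\|$. The Neumann series and integration along a segment give (i), and (ii) follows from (i). For (iii), use $\|F(p(s))-F(p(\tau))\|\le(s^2-\tau^2)/2$ and (i). In (iv), $d(x)\ge\tau/2$, so the new error is at most $(\eta\tau)^2/(2d(x))\le\eta^2\tau$. In (v) we may assume that $\tau=\|F(x)\|^{1/2}$ lies in $(0,1]$. Then $\|x-p(\tau)\|\le3\tau$ by (i), and $\|p(\tau)-x^*\|\le\tau$.
\end{proof}

The next lemma is the usual majorant estimate for a step with a frozen Jacobian.

\begin{lemma}\label{lem:exact}
Let $\bar x$ have level $s$, and let $d(\bar z)\ge a$ and $\|\bar x-\bar z\|\le a-s$. For $0\le\alpha\le1$ put
$$
\bar x^+=\bar x-\alpha F'(\bar z)^{-1}F(\bar x),\qquad \delta=\alpha s^2/(2a).
$$
Then $\|\bar x^+-\bar x\|\le\delta$, and $\bar x^+$ has level $s-\delta$.
\end{lemma}

\begin{proof}
The first claim follows from Lemma \ref{lem:basic}(i), and it gives $d(\bar x^+)\ge s-\delta$. By the Lipschitz condition,
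\[
\|F(\bar x^+)\|\le(1-\alpha)s^2/2+(a-s+\delta/2)\delta=(s-\delta)^2/2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:pert}
In Lemma \ref{lem:exact} take $\alpha=1$. Let $\|x-\bar x\|\le w_1<s$ and $\|z-\bar z\|\le w_2<a$, and put $x^+=x-F'(z)^{-1}(F(x)+g)$ with $g\in X$. Then
$$
\|x^+-\bar x^+\|\le\frac{w_1(a-s+w_2+w_1/2)+w_2\delta+\|g\|}{a-w_2}.
$$
\end{lemma}

\begin{proof}
Since $F'(\bar z)(\bar x-\bar x^+)=F(\bar x)$,
$$
F'(z)(x^+-\bar x^+)=\big[F'(z)(x-\bar x)-F(x)+F(\bar x)\big]+\big(F'(z)-F'(\bar z)\big)(\bar x-\bar x^+)-g .
$$
The bracket has norm at most $w_1(\|z-\bar x\|+w_1/2)$, and $d(z)\ge a-w_2$.
\end{proof}

\section{Modified Newton methods with separated evaluations}\label{sec:alg}

The first method is Shamanskii's method without the residual call at the point of the Jacobian. That residual is recovered from the Jacobians by the trapezoidal rule, a familiar device in Newton-type methods \cite{WF}.

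\begin{algorithm}[H]
\caption{Shamanskii's method with recovered residuals}\label{alg:A}
\textit{Initialization.} Given $u_0$, $m$ and $N$, set $r_0=F(u_0)$.

\textit{Iterative process.} For $k=0,\ldots,N-1$:
\begin{enumerate}[label=Step \arabic*.,leftmargin=5em,itemsep=0pt,topsep=0pt]
\item Evaluate $J_k=F'(u_k)$. If $k\ge1$, set $r_k=r_{k-1}+\frac12(J_{k-1}+J_k)(u_k-u_{k-1})$.
\item Set $v=u_k-J_k^{-1}r_k$.
\item Repeat $m$ times: $v\leftarrow v-J_k^{-1}F(v)$. Then set $u_{k+1}=v$.
\end{enumerate}
\textit{Output.} $u_N$.
\end{algorithm}

The second method is \eqref{eq:KW} with the midpoint replaced by a point close to $x_k$. Shifting the Jacobian gives a gain of first order in the shift and causes an error of second order.

\begin{algorithm}[H]
\caption{Two-step modified Newton method with small weights}\label{alg:B}
\textit{Initialization.} Given $x_0$ and $N$, put $\alpha_k=1/(6(N-k)+10)$ for $0\le k\le N$. Set $z_0=x_0$ and $x_1=x_0-F'(z_0)^{-1}F(x_0)$.

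\textit{Iterative process.} For $k=1,\ldots,N-1$:
\begin{enumerate}[label=Step \arabic*.,leftmargin=5em,itemsep=0pt,topsep=0pt]
\item Set $y_k=x_k-F'(z_{k-1})^{-1}F(x_k)$ and $z_k=x_k+\alpha_k(y_k-x_k)$.
\item Set $x_{k+1}=x_k-F'(z_k)^{-1}F(x_k)$.
\end{enumerate}
\textit{Output.} $x_N$.
\end{algorithm}

Both methods accumulate errors, and near a singular solution these errors eventually dominate. We remove them by returning to the continuation path $p$. A \emph{cycle from $s$ to $\tau$} starts near $p(s)$, applies one of the two algorithms to $F_\tau$, and then makes $\ell$ Newton steps for $F_\tau$. The final steps converge quadratically, so they are cheap compared with a long run.

\section{Convergence analysis}\label{sec:conv}

We first analyze the two algorithms and then construct equations that are hard for every algorithm. The optimal rates follow. The last subsection returns to \eqref{eq:KW}.

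\subsection{The upper bounds}

\begin{lemma}\label{lem:A}
Let $m\ge1$, $N\ge2$, $q=q_m$, $\eta=q^{2N}/3$ and $\theta=3q^N$. Let $F\in\K_\omega(X)$ and $\omega(s)\le\eta$. If $u_0$ is within $\eta s$ of a point $\bar u_0$ of level $s$, then Algorithm \ref{alg:A} is well defined and $\|u_N-x^*\|\le\theta s/2$.
\end{lemma}

\begin{proof}
Generate comparison points from $\bar u_0$ by the same rule, with the true residual $F(\bar u_k)$ in place of $r_k$. By Lemma \ref{lem:exact}, $\bar u_k$ has level $a_k=q^ks$, the next $m+1$ points have levels $q_0a_k,\ldots,q_ma_k$, and $\|\bar u_{k+1}-\bar u_k\|\le a_k-a_{k+1}$.

Let $w$ be the largest distance so far between a computed point and its comparison point. We show by induction that $w\le a_N/3$. This keeps all points inside the ball and gives $\|u_{j+1}-u_j\|\le a_j$. The error of the trapezoidal rule on $[u,u+h]$ is
$$
\int_0^1(\tfrac12-t)\big[F''(u+th)-F''(u)\big](h,h)\,dt ,
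$$
whose norm is at most $\omega(\|h\|)\|h\|^2/4$. Hence
$$
\|r_k-F(u_k)\|\le\tfrac14\omega(s)\sum_ja_j^2\le\eta s^2/2 .
$$

Apply Lemma \ref{lem:pert}, with $w_1=w_2=w$, to a linear solve with $J_k$. Let $s^+\ge a_N$ be the level of the new comparison point. The new distance is at most
$$
\frac{w(a_k-s^++3w/2)+\|g\|}{a_k-w}\le w+\frac{2\|g\|}{a_k}.
$$
Here $g=r_k-F(u_k)$ in Step 2, which is zero for $k=0$, and $g=0$ in Step 3. Therefore
$$
w\le\eta s\sum_{k=0}^{N-1}q^{-k}\le\eta sq^{-N}=a_N/3 ,
$$
which closes the induction. Lemma \ref{lem:basic}(ii) now gives $\|u_N-x^*\|\le4a_N/3\le\theta s/2$.
\end{proof}

\begin{lemma}\label{lem:B}
Let $N\ge2$, $\eta=1/(6N+10)$ and $\theta=4N^{-1/24}2^{-N}$. Let $F\in\K(X)$. If $x_0$ is within $\eta s$ of a point $\bar z_0$ of level $s$, then Algorithm \ref{alg:B} is well defined and $\|x_N-x^*\|\le\theta s/2$.
\end{lemma}

\begin{proof}
For $k\ge1$ define comparison points by
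\begin{gather*}
\bar x_k=\bar z_{k-1}-F'(\bar z_{k-1})^{-1}F(\bar z_{k-1}),\qquad
\bar y_k=\bar x_k-F'(\bar z_{k-1})^{-1}F(\bar x_k),\\
\bar z_k=\bar x_k+\alpha_k(\bar y_k-\bar x_k).
\end{gather*}
By Lemma \ref{lem:exact}, $\bar x_k$ has level $s_k$ and $\bar z_k$ has level $a_k$, where
$$
a_0=s,\qquad s_k=a_{k-1}/2,\qquad a_k=(1-\alpha_k/4)s_k .
$$
Also $\|\bar x_k-\bar z_{k-1}\|\le s_k$ and $\|\bar y_k-\bar x_k\|\le s_k/4$. We claim that for $1\le k\le N$,
\begin{equation}\label{eq:inv}
\|x_k-\bar x_k\|\le\alpha_ks_k,\qquad\|z_{k-1}-\bar z_{k-1}\|\le\alpha_ka_{k-1}.
\end{equation}

Assume \eqref{eq:inv} for some $k<N$, and write $\alpha=\alpha_k\le1/10$. Lemma \ref{lem:pert} gives
$$
\|y_k-\bar y_k\|\le\alpha s_k\,\frac{3+5\alpha}{4(1-\alpha)}\le\alpha s_k .
$$
Put $\gamma=\alpha/(1-\alpha/4)$. It follows that
$$
\|z_k-\bar z_k\|\le\alpha s_k=\gamma a_k,\qquad
\|z_k-x_k\|\le\alpha(\tfrac14+2\alpha)s_k\le\alpha a_k/2 .
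$$
We can write $x_{k+1}=z_k-F'(z_k)^{-1}(F(z_k)+g)$, where
$$
g=F(x_k)-F(z_k)-F'(z_k)(x_k-z_k),\qquad\|g\|\le\alpha^2a_k^2/8 .
$$
Apply Lemma \ref{lem:pert} with $\bar x=\bar z=\bar z_k$ and $x=z=z_k$. Since $\gamma\le40\alpha/39$ and $\gamma\le\alpha+\alpha^2/3$,
$$
\frac{\|x_{k+1}-\bar x_{k+1}\|}{s_{k+1}}
\le\gamma+\frac{4\gamma^2+\alpha^2/4}{1-\gamma}
\le\alpha+6\alpha^2\le\frac{\alpha}{1-6\alpha}=\alpha_{k+1}.
$$
As $\gamma\le\alpha_{k+1}$ too, \eqref{eq:inv} holds for $k+1$. The same estimate with $\gamma=\alpha=\alpha_0$ and $g=0$ starts the induction.

Finally,
$$
\sum_{k=1}^{N-1}\frac{\alpha_k}4=\sum_{j=1}^{N-1}\frac1{24j+40}\ge\frac1{24}\log\frac{3N}8 .
$$
Hence $\|x_N-x^*\|\le\frac{11}{10}s_N\le\frac{11}{10}\,(8/(3N))^{1/24}\,2^{-N}s\le\theta s/2$.
\end{proof}

\begin{lemma}\label{lem:cycle}
Let $F$, $s$, $\eta$ and $\theta$ be as in Lemma \ref{lem:A} or Lemma \ref{lem:B}, and let $\theta s\le\tau\le s$. The corresponding cycle from $s$ to $\tau$, started within $\eta s$ of $p(s)$, ends within $2^{-2^\ell}\tau$ of $p(\tau)$, and hence within $2\tau$ of $x^*$.
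\end{lemma}

\begin{proof}
The point $p(s)$ has level $s$ for $F_\tau$. So the algorithm, applied to $F_\tau$, ends within $\theta s/2\le\tau/2$ of $p(\tau)$. Now use Lemma \ref{lem:basic}(iv) and (iii).
\end{proof}

\begin{remark}\label{rem:start}
Lemma \ref{lem:A} needs a small $s$, which plain continuation provides. A point within $s/8$ of $p(s)$ is within $\tau/2$ of $p(\tau)$ when $3s/4\le\tau\le s$. Two Newton steps reduce this distance to $\tau/16$. Starting at $p(1)=0$, we can therefore approximate any $p(s)$ with $s>0$ to any accuracy, in a number of steps independent of $F$ and $X$.
\end{remark}

\subsection{The lower bounds}

We use a resisting oracle in the sense of Nemirovsky and Yudin \cite{NY}. The way it sorts the quadratic terms was suggested by the description of Newton iterates through the Strahler numbers of trees \cite{EKL}.

Let $X=\ell^1(\R)$ be the space of summable real families indexed by $\R$, with unit vectors $e_i$. Each of its elements has countable support. Consider maps of the form
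\begin{equation}\label{eq:hard}
F(x)=x-\tfrac12e_0-\sum_{i<j}x_ix_j\,b_{ij}-\sum_i\Psi_i(x_i).
\end{equation}
Here $\|b_{ij}\|=1$, and each $\Psi_i:\R\to X$ has a $1$-Lipschitz derivative and satisfies $\Psi_i(0)=\Psi_i'(0)=0$. Every such map lies in $\K(X)$, because $\|(F'(x)-F'(y))e_i\|\le\|x-y\|$ for all $i$.

We say that a scalar \emph{term}, such as $x_ix_j$, is \emph{sent to} $l$ if it multiplies $e_l$ in one of the sums. By default, $x_ix_j$ is sent to $\max(i,j)$ and $x_i^2/2$ is sent to $i$.

\begin{lemma}\label{lem:low1}
Let $m\ge0$. For every $(n,m)$-algorithm on $\ell^1(\R)$ there is a quadratic map \eqref{eq:hard} with $\|\hat x-x^*\|\ge q_m^{\,n+1}$.
\end{lemma}

\begin{proof}
We may assume that the algorithm uses its whole budget.

\emph{Construction.} Regard the initial data as Jacobian call number $0$. It \emph{opens} the index $0$ and makes $x_0^2/2$ \emph{pending}, which means that the destination of this term is still to be chosen. At each later call we do three things.
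\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Open a new index. It is larger than all open indices and lies outside the supports of all points queried so far, including the current one.
\item Send all pending terms to the new index.
\item Make pending the square term of the new index, and its products with the other indices opened at or after the latest Jacobian call. If the current call is a Jacobian call, it counts as the latest.
\end{enumerate}
After the output, open a final index as in (a), also outside the support of $\hat x$, and send all pending terms to it. Terms that never become pending keep their default destinations.

A term that becomes pending at call $k$ or later has a factor that vanishes at the $k$th query point. If call $k$ is a Jacobian call, both factors vanish there. In either case the destination of the term does not affect the $k$th answer. So each answer is determined when it is due, and it agrees with the final map.

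\emph{The solution.} We give each open index a weight $\xi_i$, starting with $\xi_0=1/2$, and put $\xi_i=0$ elsewhere. Let $s$ be one minus the sum of the weights assigned so far. Let $a$ be the value of $s$ just before the latest Jacobian call, with $a=1$ for call $0$. An index opened at a call receives as weight the value at $\xi$ of the terms sent to it in (b), divided by $a$. The final index receives the weight $s$.

Between calls, the pending terms have total value $s^2/2$ at $\xi$. This holds initially. For use in the next lemma, we check the induction step when terms of value $\nu$ are withheld in (b); at present $\nu=0$. The new weight is $\delta=(s^2/2-\nu)/a$. The earlier indices that occur in (c) have total weight $a-s$. So the pending value becomes
\begin{equation}\label{eq:pend}
\nu+\delta^2/2+\delta(a-s)=(s-\delta)^2/2 .
\end{equation}

An open index $i$ other than the final one receives $a\xi_i$ from (b), or from the constant term if $i=0$. It receives $(1-a)\xi_i$ from default products. The final index receives $s^2/2+s(1-s)+s^2/2=s$, and all other indices receive zero. Thus $F(\xi)=0$. The weights are nonnegative with sum one, so $\xi=x^*$. The final coordinate shows that $\|\hat x-x^*\|\ge s$.

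\emph{The final value of $s$.} Each call replaces $s$ by $s-s^2/(2a)$. Hence a Jacobian call followed by $j$ residual calls multiplies $s$ by $q_j$. At the end, $s=q_{j_0}\cdots q_{j_n}$ with $j_0+\dots+j_n=mn$. The ratios $q_{j+1}/q_j=1-q_j/2$ increase with $j$. Therefore $q_j\ge q_m\kappa^{j-m}$ for all $j\ge0$, where $\kappa=1-q_m/2<1$. It follows that $s\ge q_m^{\,n+1}$.
\end{proof}

For a quadratic map, a Jacobian determines the residual at the same point. With only a Lipschitz derivative it does not, and the oracle can exploit this.

\begin{lemma}\label{lem:low2}
Let $\gamma=2304^{-2}$. For every $(n,1)$-algorithm on $\ell^1(\R)$ there is a map \eqref{eq:hard} with
$$
\|\hat x-x^*\|\ge\tfrac12\,(3/8)^n(1+\gamma)^{(n-1)/2}.
$$
\end{lemma}

\begin{proof}
We add two rules to the preceding construction. In each, $x$ denotes the current query point.

\emph{Rule J.} Suppose that call $k\ge1$ is a Jacobian call and that call $k-1$ multiplied $s$ by at most $4/5$. At call $k$ we have $a=s$. Call $k-1$ opened at most three indices, of total weight between $a/4$ and $a$. Choose one of them, $i$, with weight $t\in[a/12,a]$.

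One of the intervals $(0,t/2)$ and $(t/2,t)$ does not contain $x_i$. Let $\psi_1''$ and $\psi_2''$ be the indicator functions of its left and right halves, with $\psi_l(0)=\psi_l'(0)=0$. Then
$$
\psi_1'(x_i)=\psi_2'(x_i),\qquad\psi_1(t)-\psi_2(t)=t^2/16 .
$$
Open two extra indices in (a). Split the square term of $i$ into $\psi_1$, $\psi_2$ and a remainder. The remainder goes with the other pending terms, while $\psi_1$ and $\psi_2$ go to the two extra indices. Apply (c) to all three new indices.

The answer to call $k$ does not depend on which extra index receives $\psi_1$. We postpone that choice until the algorithm's next move, and make it arbitrarily unless Rule R applies.

\emph{Rule R.} Suppose that a call governed by Rule J is followed by a residual call. Name the extra indices $j,j'$ so that $x_j\le x_{j'}$, and send $\psi_1$ to $j$. Then
$$
\xi_j-\xi_{j'}=t^2/(16a)\in[a/2304,\ a/16].
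$$
Put $\chi(u)=\frac12\max(u-\xi_{j'},0)^2$, and choose $\kappa\in[0,1]$ with $\chi(x_j)=\kappa\chi(x_{j'})$. In (b), send only the part $u^2/2-\chi(u)$ of the square terms of $j$ and $j'$. Keep pending the term $\chi$ in the variable $j$ and the term $-\kappa\chi$ in the variable $j'$. These two terms are sent to one common index at the next call, or at the end. They cancel at the current point, and they vanish with their derivatives at all earlier query points. So the answers remain determined when they are due.

Under both rules $\|\Psi_i''\|\le1$ almost everywhere for every $i$, so the final map has the form \eqref{eq:hard}. Since $\chi(\xi_{j'})=0$, the pieces of each split term have the same total value at $\xi$ as the original term, and all these values are nonnegative. Hence \eqref{eq:pend} and the identification $\xi=x^*$ remain valid. Under Rule R the withheld value is $\nu=(\xi_j-\xi_{j'})^2/2$.

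Every Jacobian call halves $s$. Every residual call multiplies $s$ by at least $1-s/(2a)\ge3/4$. Call a residual call \emph{slow} if its factor is at least $3/4+\gamma$. Under Rule R we have $s=a/2$, and the factor is
$$
\tfrac34+2\nu/a^2\in\big[\tfrac34+\gamma,\ \tfrac34+\tfrac1{256}\big].
$$
Such a call is slow. The upper bound shows that $s\le2a/5$ after any residual call. So a residual call that directly follows another has factor at least $4/5$ and is also slow.

Now let call $k+1\ge2$ be a residual call that is not slow. Then call $k$ is a Jacobian call to which Rule J did not apply. Thus call $k-1$ had factor above $4/5$ and was a slow residual call. It follows that at least $(n-1)/2$ of the $n$ residual calls are slow. Multiplying the factors gives the claim.
\end{proof}

The uncountable index set is only a convenience.

\begin{lemma}\label{lem:finite}
Given $n$, $m$ and $\varepsilon>0$, there is a finite $D$ such that the bounds of Lemmas \ref{lem:low1} and \ref{lem:low2}, reduced by $\varepsilon$, hold for maps in $\K(\R^D)$ with the $1$-norm. In the first case the map is still quadratic.
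\end{lemma}

\begin{proof}
At most $K=3(m+1)n+2$ indices are opened. Draw each new index from its own block of $T$ consecutive positive integers, using the blocks in increasing order.

When an index is due, let $V$ be the span of the points queried so far, including $\hat x$ at the last stage. By Auerbach's lemma and the Hahn--Banach theorem, $V$ has a basis of norm-one vectors $v_l$ with biorthogonal norm-one functionals $v_l^*$ on $\R^D$. Some $i$ in the block satisfies $\sum_l|(v_l)_i|\le K/T$. Open that index, and put
$$
\lambda_i(x)=x_i-\sum_l(v_l)_i\,v_l^*(x).
$$
This functional vanishes on $V$. Let $\Lambda$ replace each such coordinate $x_i$ by $\lambda_i(x)$ and leave the others unchanged. Then $\|\Lambda-I\|\le\delta:=K^2/T$, and we take $\delta\le1$.

Run the construction with $\lambda_i(x)$ in place of the coordinates of the query points. Write the resulting map \eqref{eq:hard} as $x-e_0/2-H(x)-C(x)$, where $H$ is the default quadratic part. The correction $C$ depends only on open coordinates. Answer the calls according to
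$$
\widetilde F(x)=x-\tfrac12e_0-\frac{H(x)+C(\Lambda x)}{1+6\delta}.
$$
These answers are determined when due, for the same reasons as before. In particular, at a Jacobian call $C'$ involves only coordinates opened earlier, whose functionals are known.

Write the numerator as $(H+C)(\Lambda x)+[H(x)-H(\Lambda x)]$. Its derivative has Lipschitz constant at most $(1+\delta)^2+2\delta+\delta^2\le1+6\delta$, so $\widetilde F\in\K(\R^D)$. We have $\|\widetilde F(\xi)\|=O(\delta)$. By Lemma \ref{lem:basic}(v), the zero of $\widetilde F$ is within $O(\sqrt\delta)$ of $\xi$. For the final index, $\lambda_i(\hat x)=0$ and $\lambda_i(\xi)\ge s-\delta$, so $\|\hat x-\xi\|\ge(s-\delta)/(1+\delta)$. It remains to take $T$ large.
\end{proof}

\subsection{The optimal rates}

\begin{theorem}\label{th:smooth}
For every modulus $\omega$ and every integer $m\ge1$,
$$
E_{n,m}(\K_\omega)\ge q_m^{\,n+1}\quad\text{for all }n,\qquad\lim_{n\to\infty}E_{n,m}(\K_\omega)^{1/n}=q_m .
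$$
In particular, the optimal rate at Newton's cost is $3/8$.
\end{theorem}

\begin{proof}
The lower bound is Lemma \ref{lem:low1}. For the upper bound, fix $N$ and take $\eta,\theta$ from Lemma \ref{lem:A}. Choose $s$ with $\omega(s)\le\eta$. By Remark \ref{rem:start}, a number of steps independent of $F$ and $X$ brings us within $\eta s$ of $p(s)$.

Now repeat cycles with $\tau=\theta s$ and $\ell=\lceil\log_2\log_2(1/\eta)\rceil=O(\log N)$. By Lemma \ref{lem:cycle}, each cycle provides a valid start for the next. Each costs at most $N+1+\ell$ steps. Therefore
$$
\limsup_{n\to\infty}E_{n,m}(\K_\omega)^{1/n}\le(3q_m^N)^{1/(N+1+\ell)} .
$$
The right side tends to $q_m$ as $N\to\infty$.
\end{proof}

\begin{theorem}\label{th:near}
Let $\omega(t)=Mt$ with $M\ge1$, and let $0\le\sigma\le1/2$ and $0<\varepsilon\le1/16$. Put $R=\log_{8/3}(1/(\sigma+\varepsilon))$. Consider the maps $F\in\K_\omega(X)$ with $\|F(0)\|=(1-\sigma^2)/2$. On every $X$, accuracy $\varepsilon$ can be guaranteed in
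$$
R+O\big(\log^2(R+2)+\log\log(1/\varepsilon)\big)
$$
steps at Newton's cost, with a constant that depends only on $M$. On $\ell^1(\R)$, at least $R-1$ steps are necessary.
\end{theorem}

\begin{proof}
For the lower bound, let $G$ range over the quadratic maps \eqref{eq:hard}. An algorithm with accuracy $\varepsilon$ on $G_\sigma$ finds the zero of $G$ to accuracy $\sigma+\varepsilon$. Lemma \ref{lem:low1} gives $(3/8)^{n+1}\le\sigma+\varepsilon$.

For the upper bound, put $G=F+\sigma^2F(0)/(1-\sigma^2)$. Then $G\in\K_\omega(X)$ and $F=G_\sigma$. We follow the path $p$ of $G$ down to $\tau_*=\max(\sigma,\varepsilon/2)$, keeping a point within $s^2$ of $p(s)$. Remark \ref{rem:start} takes us to $s=\max(\tau_*,(192M)^{-2})$ at a cost bounded in terms of $M$.

In each further cycle take the largest $N$ with $Ms\le(3/8)^{2N}/3$. Then $N\ge2$, Lemma \ref{lem:cycle} applies, and
$$
\theta=3(3/8)^N\le8\sqrt{3Ms}\le s^{1/4}.
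$$
Move to $\tau=\theta s$ unless this is below $\tau_*$. In that case use the least $N\ge2$ with $3(3/8)^Ns\le\tau_*$, and move to $\tau=\tau_*$. In both cases take $\ell=\lceil\log_2\log_2(1/\tau)\rceil$.

Every cycle but the last replaces $s$ by at most $s^{5/4}$, and $\tau_*\ge(\sigma+\varepsilon)/3$. So there are $O(\log(R+2))$ cycles. A cycle from $s$ to $\tau$ costs $\log_{8/3}(s/\tau)+O(\log(R+2))$ steps. If $\tau_*=\varepsilon/2$, the last point is within $\varepsilon$ of $p(\sigma)$. Otherwise $\tau_*=\sigma$, and $O(\log\log(1/\varepsilon))$ Newton steps finish the computation.
\end{proof}

\begin{theorem}\label{th:lip}
Under the hypotheses \eqref{eq:K} alone,
$$
\frac38<\liminf_{n\to\infty}E_{n,1}(\K)^{1/n}\le\limsup_{n\to\infty}E_{n,1}(\K)^{1/n}<\frac12 .
$$
\end{theorem}

\begin{proof}
The first inequality follows from Lemma \ref{lem:low2}. For the last, take $\eta,\theta$ from Lemma \ref{lem:B} and $\ell=\lceil\log_2\log_2(6N+10)\rceil$. Start at $p(1)=0$ and repeat cycles with $\tau=\theta s$. Each costs $N+\ell$ steps, and after $j$ cycles the error is at most $2\theta^j$. The upper limit is therefore at most $\theta^{1/(N+\ell)}$. For large $N$,
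$$
2^{N+\ell}\theta\le8N^{-1/24}\log_2(6N+10)<1 ,
$$
and then $\theta^{1/(N+\ell)}<1/2$.
\end{proof}

\begin{remark}
The gain comes from separating the two evaluations. For a quadratic map, $F(x)=F(0)+\frac12(x+F'(x)x)$. So $n$ joint evaluations of $F$ and $F'$ can be simulated by $n$ Jacobian calls. Lemma \ref{lem:low1} with $m=0$ then forces the error $2^{-n-1}$, which is Newton's bound.
\end{remark}

\begin{remark}
Theorem \ref{th:lip} is a qualitative statement. Its proof needs a very large $N$, such as $2^{300}$, and does not yield a practical method. Also, the lower bounds concern whole classes in unbounded dimension. Particular norms or equations may allow faster methods. For the transport equation, see \cite{BIP}.
\end{remark}

\subsection{The two-step modified Newton method at $2$-regular solutions}

In this subsection \eqref{eq:K} is not assumed. Let $F:\R^D\to\R^D$ have a Lipschitz second derivative near a zero $x^*$. Put $A=F'(x^*)$, $B=F''(x^*)$ and $\Nn=\ker A$, and let $\Pi$ be the orthogonal projector onto $(\operatorname{range}A)^\perp$. As in \cite{IKS}, $F$ is \emph{$2$-regular} in the direction $\varphi$ if $A+\Pi B(\varphi,\cdot)$ is invertible. The null space may have any positive dimension, and $x^*$ need not be isolated.

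\begin{theorem}\label{th:2reg}
Let $F$ be $2$-regular in a direction $\varphi\in\Nn$ with $\|\varphi\|=1$. There is $\delta>0$ with the following property. If $0<\|x_0-x^*\|<\delta$ and $(x_0-x^*)/\|x_0-x^*\|$ is within $\delta$ of $\varphi$, then \eqref{eq:KW} is well defined and
$$
\lim_{k\to\infty}\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|}=\rho=0.4301\ldots,
$$
where $\rho$ is the real root of $\rho^3-2\rho^2+3\rho-1=0$.
\end{theorem}

\begin{proof}
Let $x^*=0$. For $t>0$ put
$$
F^t(x)=t^{-1}(I-\Pi)F(tx)+t^{-2}\Pi F(tx),\qquad F^0(x)=Ax+\tfrac12\Pi B(x,x).
$$
Then $F^t=F^0+O(t)$ in $C^1$ on bounded sets. Let $T_t$ be the map $(x_k,z_{k-1})\mapsto(x_{k+1},z_k)$ defined by \eqref{eq:KW} for $F^t$. By affine invariance, the iteration for $F$ takes the state $tW$ to $tT_t(W)$.

Let $v\in\Nn$ be near $\varphi$, and let $b>0$. Then $(F^0)'(bv)$ is invertible, and the step $x-(F^0)'(z)^{-1}F^0(x)$ at $(x,z)=(av,bv)$ gives $(a-a^2/(2b))v$. For $u=a/b\in(0,1]$ we obtain $T_0(av,bv)=(a^+v,b^+v)$, where
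\begin{equation}\label{eq:scalar}
\frac{a^+}a=\frac{2-u}{4-u},\qquad\frac{a^+}{b^+}=U(u):=\frac{4(2-u)}{(4-u)^2}.
\end{equation}
Near such states $T_0$ is smooth and $T_t=T_0+O(t)$.

The function $U$ maps $[0,1]$ into $[4/9,1/2]$, and $|U'(u)|=4u/(4-u)^3\le4/27$. Let $u_*$ be its fixed point and $\rho=(2-u_*)/(4-u_*)$. Eliminating $u_*$ gives the stated cubic. Put $S=T_0/\rho$. Since the iterates of $U$ converge geometrically, $S^k(\varphi,\varphi)$ tends to $W_*=c\,(u_*\varphi,\varphi)$ for some $c>0$. Near $W_*$, the map $S$ fixes every point of the subspace $V=\{(u_*v,v):v\in\Nn\}$.

We next show that $S$ contracts towards $V$. For $F^0$ we have $Ay_k=Ax_{k+1}=0$ and $Az_k=Ax_k/2$. So $S'(W_*)$ preserves $\Nn\times\Nn$ and is nilpotent modulo this space. By the symmetry of $B$, the derivative of a single step at $(a\varphi,b\varphi)$ in a direction $(h,g)\in\Nn\times\Nn$ is
$$
(1-a/b)\,h+\big(a^2/(2b^2)\big)\,g ,
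$$
exactly as in the scalar case. Hence $S'(W_*)$ acts on $(\Nn\times\Nn)/V$ as multiplication by $U'(u_*)$. Its spectral radius modulo $V$ is thus at most $4/27$. Linearizing $S$ at the projection of $W$ onto $V$, we get a seminorm $|\cdot|$ with kernel $V$ and a ball about $W_*$ on which
$$
|S(W)|\le\tfrac12|W|,\qquad\|S(W)-W\|\le C|W| .
$$

Let $t=\|x_0\|$ and $W_k=(x_k,z_{k-1})/(t\rho^k)$. Then $W_{k+1}=S(W_k)+O(t\rho^k)$. Choosing first $k_0$ large and then $\delta$ small, we make $W_{k_0}$ as close to $W_*$ as we wish. While the iterates stay in the ball,
$$
\sum_{k\ge k_0}|W_k|\le2|W_{k_0}|+O(t),\qquad\sum_{k\ge k_0}\|W_{k+1}-W_k\|=O(|W_{k_0}|+t).
$$
They therefore never leave the ball, and they converge to a point near $W_*$. Thus $x_k/\rho^k$ has a nonzero limit, which proves the theorem.
\end{proof}

\begin{remark}
At the singular transport solution in \cite{LL}, the Jacobian is an irreducible singular $M$-matrix. It has positive left and right null vectors $\psi$ and $\varphi$, and $\psi^\top B(\varphi,\varphi)<0$. So Theorem \ref{th:2reg} applies in the directions $\pm\varphi$, and the convergence from these directions is linear.

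The recursion \eqref{eq:scalar} also describes \eqref{eq:KW} exactly on $F(x)=-(1-x)^2/2$, which belongs to every $\K_\omega(\R)$. By Theorem \ref{th:smooth}, the method \eqref{eq:KW} is not optimal on these classes.
\end{remark}

\section{Comparison with numerical experiments}\label{sec:num}

This section is an illustration and contains no new computations. A method with rate $r$ should need about $\log(\sigma_1/\sigma_2)/\log(1/r)$ more steps when $\sigma$ falls from $\sigma_1$ to $\sigma_2$. Liang and Ling \cite{LL} report iteration counts for the transport equation of size $8192$ with $1-c=10^{-3}$ and $1-c=10^{-8}$. Their angular shift is small but nonzero, so $\sigma=\sqrt{1-c}$ from \eqref{eq:H} serves only as an approximation. Table \ref{tab} shows agreement to within one step.

\begin{table}[ht]
\centering
\caption{Increase in the iteration count from $1-c=10^{-3}$ to $1-c=10^{-8}$}\label{tab}
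\begin{tabular}{lcccc}
\toprule
Method & Residuals per Jacobian & Rate & Predicted & Reported in \cite{LL}\\
\midrule
Newton & 1 & $1/2$ & 8.3 & $18-10=8$\\
Method \eqref{eq:KW} & 1 & $\rho$ & 6.8 & $14-8=6$\\
Shamanskii & 2 & $3/8$ & 5.9 & $13-7=6$\\
Shamanskii & 3 & $q_2$ & 4.8 & $11-6=5$\\
Shamanskii & 5 & $q_4$ & 3.9 & $9-5=4$\\
Shamanskii & 10 & $q_9$ & 2.9 & $7-4=3$\\
\bottomrule
\end{tabular}
\end{table}

On a quadratic equation the trapezoidal rule is exact. In exact arithmetic, Algorithm \ref{alg:A} then needs no restarts and reproduces each Shamanskii row with one residual fewer per step. The number of linear solves is unchanged.

\section{Conclusions}\label{sec:end}

Evaluating the residual and the Jacobian at different points lowers the worst-case rate in Kantorovich's theorem at no extra evaluation cost. With a prescribed modulus of continuity for the second derivative, the rate falls from $1/2$ to $3/8$, and no deterministic algorithm does better over all Banach spaces. With only a Lipschitz first derivative it still falls, but by strictly less. The two-step modified Newton method obtains part of the possible gain, with ratio $0.4301\ldots$ along $2$-regular null directions. The exact rate in Theorem \ref{th:lip} remains open.

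\end{document}
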